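\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\uy}{\underline{y}}
\newcommand{\oW}{\overline{W}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\osc}{osc}

\title{Polynomial Complexity Bounds for Approximating\\ the Porous Medium Equation with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs that neural networks escape the curse of dimensionality for diffusion equations have mostly required the diffusion to be linear or uniformly elliptic. We prove a fully polynomial bound for the porous medium equation $\partial_tu=\Delta(u^m)$, whose diffusion is nonlinear and degenerate and whose solutions have free boundaries. Fix any $m>1$, and suppose that the initial datum and a convex domain in $\R^d$ are described by networks with $N$ parameters. Then the solution of the Dirichlet problem is approximated to accuracy $\epsilon$ by a ReLU network with $d^2(N+d)\epsilon^{-C(m)}$ parameters. The bound is independent of the time, the volume of the domain and the smoothness of the data. The network simulates a new Monte Carlo algorithm, which evaluates the solution from $\epsilon^{-C(m)}$ samples of Brownian motion in any dimension.
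\end{abstract}

\section{Introduction}

The cost of a mesh-based PDE solver is exponential in the dimension $d$. Neural networks are used as an alternative, and this raises a question of representation: if the data of a PDE are small networks, is the solution close to a small network? Marwah, Lipton and Risteski \cite{MLR} studied this question for linear elliptic equations with Dirichlet conditions. They built the network by unrolling gradient descent. Each iteration multiplies the size by $d^2$, which leads to bounds of the form $d^{O(\log(1/\epsilon))}N$.

Later work improved the dependence on $\epsilon$ for some equations and admitted some nonlinearities. Its two main methods, preconditioned iteration and multilevel Picard approximation, treat the equation as a perturbation of a fixed linear one. This is not possible when the diffusivity depends on the solution and vanishes on an unknown set. The standard equation with these features is the porous medium equation, which models gas flow, nonlinear heat transfer and the spreading of populations \cite{Vaz}.

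\begin{question}
Can a degenerate nonlinear diffusion, with its free boundary, be approximated by a network of size polynomial in both $d$ and $1/\epsilon$?
\end{question}

We answer this affirmatively for the porous medium equation with any exponent $m>1$. The solution is not assumed to be smooth, positive, or close to the solution of a linear problem.

\section{Overview of Results}

\begin{definition}[Porous medium equation]\label{def:pme}
Let $m>1$, let $\Omega\subset\R^d$ be bounded, open and convex, and let $u_0:\Omega\to[0,1]$ be measurable. The Dirichlet problem for the porous medium equation is
\[
\partial_tu=\Delta(u^m)\ \text{ in }(0,\infty)\times\Omega,\qquad u=0\ \text{ on }(0,\infty)\times\partial\Omega,\qquad u(0,\cdot)=u_0 .
\]
\end{definition}

\begin{theorem*}[Informal]
If $u_0$ and $\Omega$ are described by networks with $N$ parameters, then $u(t,\cdot)$ is within $\epsilon$ of a network with $\poly(d,1/\epsilon)\,N$ parameters.
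\end{theorem*}

As in \cite{MLR}, the network is an unrolled algorithm. Ordinary time stepping cannot serve as that algorithm. It takes $\poly(1/\epsilon)$ steps, each of which evaluates the previous step at several points, so the unrolled size is exponential. We recurse on the accuracy instead. Our algorithm calls itself at accuracies that are coarser by factors $k,k^2,k^4,\dots$, and the number of calls at each of these accuracies is polynomial \emph{in that factor alone}. Such a recursion has polynomial total cost.

\paragraph{Organization of the paper}
Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:notation} collects the facts about the equation that we use. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Two more routine arguments are in the appendices.

\section{Prior Work}\label{sec:prior}

The iteration of \cite{MLR} was adapted to Barron spaces in \cite{CLL} and to uniformly convex variational problems in \cite{MLLR}. These bounds are polynomial in $d$ for fixed $\epsilon$, and they need uniform ellipticity.

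Bounds polynomial in both $d$ and $1/\epsilon$ have mainly been obtained by freezing the randomness of a Monte Carlo method, and we do the same. This was done for linear parabolic equations in \cite{GHJW}, for linear Dirichlet problems in \cite{GH,KK}, and for semilinear heat equations in \cite{HJKN}. Nonlinear Monte Carlo methods now also handle lower-order terms that depend on the gradient \cite{grad}. In these works the second-order part of the equation is linear.

The porous medium equation has a probabilistic representation in which each particle diffuses at a rate set by the local density \cite{BRR}. Simulating it directly requires density estimation in $d$ dimensions. We know of no earlier bound for this equation, on network size or on Monte Carlo cost, that is polynomial in $d$ and $1/\epsilon$.

Our proof turns the equation into a stochastic control problem with many time steps. General sampling methods for such problems are too expensive here. Sparse sampling is exponential in the horizon \cite{KMN}, the exponent in \cite{BJKK} grows as the discount factor tends to one, and the optimal stopping method of \cite{CG} is exponential in a power of $1/\epsilon$.

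We use several known ideas. Integrating the equation in time is classical \cite{Vaz}, and the convexity that we exploit is a restatement of an estimate of B\'enilan and Crandall \cite{BC}. The flattening step in Lemma~\ref{lem:value} is inspired by Oleinik's estimate for conservation laws \cite{Ole}. Spending many samples on coarse approximations and few on fine ones is the multilevel principle \cite{Hei,Gil}. Subtracting an approximate value function from the rewards is known as reward shaping \cite{NHR}. What is new is the nested family of control problems in Section~\ref{sec:stages} and its analysis.

\section{Notation and Definitions}\label{sec:notation}

A \emph{network} is a directed acyclic computation graph built from affine maps and ReLU units. Its size is the number of nonzero parameters. We write $\alpha=1/(m-1)$, and $A\lesssim B$ means $A\le CB$ with $C$ depending only on $m$.

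\begin{proposition}[{\cite[Chapters 5, 7 and 8]{Vaz}}, \cite{BC}]\label{prop:pme}
The problem in Definition~\ref{def:pme} has a unique weak solution with $u^m\in L^2(0,T;H^1_0(\Omega))$ for all $T$. It takes values in $[0,1]$ and is continuous on $(0,\infty)\times\Omega$. The mass $\int_\Omega u(t,x)\,dx$ is nonincreasing, and
\begin{equation}\label{eq:BC}
t\mapsto t^{\alpha}u(t,x)\quad\text{is nondecreasing for every }x.
\end{equation}
\end{proposition}

Let $P_\lambda(x,\cdot)$ be the law of a Brownian motion with generator $\Delta$, started at $x$ and observed at an independent exponential time of rate $\lambda$. If the path has left $\Omega$, it is sent to an absorbing state at which all functions vanish. Thus $P_\lambda=\lambda(\lambda-\Delta)^{-1}$ for the Dirichlet Laplacian.

The function $w(t,x)=\int_0^tu(s,x)^m\,ds$ lies in $H^1_0(\Omega)$ and satisfies $\Delta w=u-u_0$. Therefore
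\begin{equation}\label{eq:res}
w(t,\cdot)=P_\lambda\big[w(t,\cdot)+\lambda^{-1}(u_0-u(t,\cdot))\big]\qquad(t,\lambda>0).
\end{equation}
Both sides are continuous in $\Omega$, so this holds at every point.

\begin{definition}[Query]
In a query, an algorithm chooses a rate $\lambda$ and a state $x'$, which is its input point or a state drawn earlier. A new state $X\sim P_\lambda(x',\cdot)$ is drawn and stored. The algorithm sees only a coin flip with success probability $u_0(X)$.
\end{definition}

\section{Main Result}\label{sec:main}

\paragraph{Assumptions:}
Given $t>0$ and a tolerance $\epsilon_0>0$, there are networks $F_0,F_\Omega:\R^d\to\R$ of size at most $N$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Initial datum:} $|F_0-u_0|\le\epsilon_0$ on $\Omega$.
\item \textbf{Domain:} $F_\Omega\le0$ outside $\Omega$, and $F_\Omega(x)>0$ whenever $\operatorname{dist}(x,\R^d\setminus\Omega)>\epsilon_0\sqrt t$.
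\end{enumerate}

\begin{theorem}[Main Theorem]\label{thm:net}
For every $m>1$ there is a constant $C=C(m)$ with the following property. Let $t>0$ and $\epsilon\in(0,\frac12]$, and let (i) and (ii) hold with $\epsilon_0=\epsilon^C$. Then there is a network $u_\epsilon$ of size at most $d^2(N+d)\,\epsilon^{-C}$ such that
\[
\frac1{|\Omega|}\int_\Omega|u_\epsilon(x)-u(t,x)|^2\,dx\le\epsilon^2 .
\]
\end{theorem}

This follows from a pointwise result in which the dimension does not appear.

\begin{theorem}\label{thm:alg}
For every $m>1$ there are a constant $C=C(m)$ and a randomized algorithm with the following property. Given $x\in\Omega$, $t>0$ and $\epsilon\in(0,\frac12]$, it uses at most $\epsilon^{-C}$ queries and other operations, with all rates at most $\epsilon^{-C}/t$. With probability at least $1-\epsilon$, its output $\hat u$ satisfies
\begin{equation}\label{eq:out}
(1-\epsilon)^{\alpha}\,u((1-\epsilon)t,x)-\epsilon\ \le\ \hat u\ \le\ u(t,x).
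\end{equation}
\end{theorem}

\begin{remark}\label{rem:L1}
The time shift in \eqref{eq:out} allows for a steep front passing through $x$. Since mass is nonincreasing, the two bounds in \eqref{eq:out} differ by $O(\epsilon)$ on average over $x\in\Omega$. At each fixed $x$, they also differ by $O(\epsilon)$ on average over $t\in(0,T)$, for any $T$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:alg} uses only \eqref{eq:BC}, \eqref{eq:res}, the bound $0\le u\le1$ and continuity in time. It therefore applies to any Markov generator in place of $\Delta$ for which these hold. Convexity of $\Omega$ is used only to simulate the exit of Brownian motion by a network.
\end{remark}

\begin{remark}
The exponent $C(m)$ given by the proof is very large, so the algorithm is not a practical one. Theorem~\ref{thm:net} bounds the number of parameters. It does not bound their magnitude or address training.
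\end{remark}

\section{Proof of Main Result}\label{sec:proof}

After a change of the time variable, $w$ becomes the value of a control problem with a one-dimensional position $\theta$. The controller sees a stream of offers, and should accept those whose price is below the slope $Y$ of the value function.

A coarse estimate of $Y$ settles most of these decisions. The unsettled offers have small total volume, so we can replace them by a small random sample and examine that sample with a finer estimate. Repeating this leaves a constant number of decisions. We stop at a time when the value function is probably almost affine in $\theta$, because an estimate at a coarser scale is accurate there. The same coarse estimates reduce the variance enough for the remaining problem to be solved with a constant number of samples.

\subsection{Reducing to the Estimation of a Convex Function}

Put $\theta=t^{-\alpha}$, so that $t=\theta^{1-m}$, and define
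\[
W(\theta,x)=w(t,x),\qquad Y(\theta,x)=(m-1)\big(u(t,x)/\theta\big)^m,\qquad\beta(y)=\big(y/(m-1)\big)^{1/m}.
\]
Then $\partial_\theta W=-Y$. By \eqref{eq:BC}, $Y$ is nonincreasing in $\theta$, so $W$ is convex in $\theta$. Also $0\le W\le t$, and $0\le Y\le m2^m$ for $\theta\ge\frac12$. Identity \eqref{eq:res} becomes
\begin{equation}\label{eq:W}
W(\theta,x)=\E\big[W(\theta,X)+\lambda^{-1}\big(u_0(X)-\theta\beta(Y(\theta,X))\big)\big],\qquad X\sim P_\lambda(x,\cdot).
\end{equation}
We often omit the argument $x$. For an interval $I$, we write $\osc I=\sup_IY-\inf_IY$.

Let $\kappa=-\beta''$, a multiple of $r^{1/m-2}$, and let $\nu(dr)=\kappa(r)\,dr$. Then $\beta(y)=\int\min(y,r)\,\nu(dr)$ and $\beta'(y)=\nu(y,\infty)$. We set
\[
g(y)=\int_0^yr\,\nu(dr),\qquad B(Y,y)=g(y)+\beta'(y)Y-\beta(Y)=\int_{\min(Y,y)}^{\max(Y,y)}|Y-r|\,\nu(dr).
\]

Let $\oW_h(\theta)=\frac12[W((1-h)\theta)+W((1+h)\theta)]$, which is nondecreasing in $h$. For $0<h\le\frac1{100}$, an \emph{$(h,\eta)$-estimate} at $(\theta,x)$ is a number in $[W(\theta)-\eta,\ \oW_h(\theta)+\eta]$. If $\eta\ge t$, then $0$ is such an estimate.

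\begin{proposition}\label{prop:main}
If $\eta<t$, an $(h,\eta)$-estimate can be computed with probability at least $\frac23$ using $(t/(h\eta))^{C}$ queries and other operations, with all rates at most $(t/(h\eta))^C/t$. Here $C=C(m)$.
\end{proposition}

\begin{lemma}[Slopes from values]\label{lem:slope}
Let $\theta\ge\frac23$. From four $(h,\eta)$-estimates at points of $[\theta e^{-3h},\theta e^{4h}]$, one can compute an \emph{upper slope} $U$ and a \emph{lower slope} $L$ at $\theta$ such that
\[
Y(\theta e^{5h})-4\eta/h\le L\le Y(\theta)\le U\le Y(\theta e^{-5h})+4\eta/h .
\]
\end{lemma}
\begin{proof}
Take estimates $\hat W_1,\hat W_2$ at $\theta_1\ge\frac12$ and $\theta_2=\theta_1e^{2h}$. Since $(1+h)\theta_1\le\theta_2$ and $\theta_1\le(1-h)\theta_2$, convexity gives
\[
\oW_h(\theta_1)-W(\theta_2)\le Y((1-h)\theta_1)(\theta_2-\theta_1),\qquad W(\theta_1)-\oW_h(\theta_2)\ge Y((1+h)\theta_2)(\theta_2-\theta_1).
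\]
So $(\hat W_1-\hat W_2)/(\theta_2-\theta_1)$ lies between $Y(\theta_1e^{3h})-2\eta/h$ and $Y(\theta_1e^{-2h})+2\eta/h$. For $U$, take $\theta_1=\theta e^{-3h}$ and add $2\eta/h$. For $L$, take $\theta_1=\theta e^{2h}$ and subtract $2\eta/h$.
\end{proof}

Replacing $u(s,x)$ by $u(ts,x)$ and $P_\lambda$ by $P_{\lambda/t}$ preserves \eqref{eq:BC} and \eqref{eq:res}, and divides $w$ by $t$. We may therefore assume $t=\theta=1$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}, given Proposition~\ref{prop:main}]
Take $h=\epsilon/(100m)$, and choose $\eta$ with $\beta(4\eta/h)=\epsilon$. Compute the lower slope $L$ at $1$, using medians of independent runs to raise the success probability, and return $\beta(\max(L,0))$. Since $\beta$ is subadditive and $\beta(Y(\theta))=u(\theta^{1-m},x)/\theta$, we get \eqref{eq:out} from Lemma~\ref{lem:slope} and \eqref{eq:BC}.
\end{proof}

Appendix~\ref{app:net} derives Theorem~\ref{thm:net} from Theorem~\ref{thm:alg}. The rest of this section proves Proposition~\ref{prop:main}, with $\theta=1$ and $\eta<1$.

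Until Section~\ref{sec:cost} we analyze an \emph{ideal} algorithm, in which the output of every recursive call and every Monte Carlo average is projected onto its promised range. The real algorithm agrees with the ideal one unless one of these outputs misses its range.

\subsection{Defining a Nested Family of Control Problems}\label{sec:stages}

Fix $k=1000\cdot4^{\lceil m\rceil}$ and $\Theta=\lceil(16k^2)^\alpha\rceil$, and put $\delta=\eta/h$. Let $J\ge1$ be the least integer with $k^{2^J}\ge1/(h\eta)$. For $0\le j\le J$ define
\[
k_j=k^{2^{J-j}},\qquad h_j=h/k_j,\qquad\eta_j=k_j^2\eta,\qquad\delta_j=\eta_j/h_j,\qquad s_j=5h_J+10\textstyle\sum_{i>j}h_i .
\]
We also use a price floor $\uy$, volumes $\mu_j$ and budgets $V_j$:
\[
\uy\le\delta,\qquad\mu_j=hk_j^{-c_1},\qquad V_j=hk_j^{c_0}(\delta/\uy)^{1-1/m},
\]
with $V_j$ rounded up to a multiple of $\mu_j$. Together with quantities introduced below, the constants are chosen in the order
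\[
\rho_0/h,\quad\gamma/\delta,\quad K,\quad c_0,\quad\uy/\delta,\quad c_1,\quad c_2,\quad q .
\]
The three ratios are small and the other constants are large. Each depends only on $m$ and its predecessors. We write $\poly(k_j)$ for a power of $k_j$ whose exponent depends only on constants already chosen. In particular, every constant is $\poly(k_j)$, and so is $k_{j-1}=k_j^2$.

\paragraph{An initial test.}
Using $(h_J,\eta_J)$-estimates, compute an upper slope $U$ at $e^{-h/4}$ and a lower slope $L$ at $e^{h/4}$. If $U-L\ge9\delta_J$, then $\osc[1-\frac h2,1+\frac h2]\ge\delta_J$. Hence $\oW_h(1)-\oW_{h_J}(1)\ge h\delta_J/4\ge2\eta_J$. In this case we return an $(h_J,\eta_J)$-estimate plus $\eta_J$, which is a valid answer. From now on we may assume that
\begin{equation}\label{eq:root}
\osc[e^{-h/4},e^{h/4}]\le9\delta_J\quad\text{at the input point }x.
\end{equation}

\paragraph{Offers.}
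Let $\lambda=\beta'(\uy)/\mu_0$, and let $X_0=x,X_1,X_2,\dots$ be the Markov chain with kernel $P_\lambda$. At step $n\ge1$ an offer arrives. Its price $r_n$ is drawn independently from the normalized restriction of $\nu$ to $(\uy,\infty)$, and is then capped at $\Gamma^0=m2^m+6\delta_0$.

A controller at position $\theta$ who receives an offer of volume $v$ has two options. It may \emph{accept} and pay $\theta r_nv$, or \emph{reject} and move to $\theta(1+v)$. Its reward for the step is $(u_0(X_n)-\theta g(\uy))/\lambda$ minus the payment.

\paragraph{Stages.}
Stage $j$ lasts until a stopping time $\sigma_j$. It assigns to step $n$ a volume $v^j_n$ and thresholds $y^{j-}_n<y^{j+}_n$. A \emph{stage-$j$ trajectory} uses these volumes, accepts whenever $r_n\le y^{j-}_n$, and rejects whenever $r_n>y^{j+}_n$. Two such trajectories, $a^j\le b^j$, start at $1$. The first accepts whenever it may, and the second rejects whenever it may. We set $a^j_{-1}=b^j_{-1}=1$.

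At stage $0$ we put $v^0_n=\mu_0$, $y^{0-}_n=\uy$, $y^{0+}_n=\Gamma^0_n=\Gamma^0$, $I^0_n=[\frac12,\infty)$ and $\sigma_0=V_0/\mu_0$. Every step $1\le n\le\sigma_0$ is \emph{$0$-open}, and every $0\le n\le\sigma_0$ is a \emph{$0$-date}. For $j\ge1$ and $n\le\sigma_j$, stage $j$ is defined as follows.
\begin{enumerate}
\item \emph{Thresholds.} Let $I^j_n=[a^j_{n-1}e^{-s_j},\,b^j_{n-1}e^{s_j}]$. Using fresh $(h_j,\eta_j)$-estimates at $X_n$, compute an upper slope $U$ at the left end of $I^j_n$ and a lower slope $L$ at its right end. Set
\[
y^{j+}_n=\min(y^{(j-1)+}_n,\,U+\delta_j),\qquad y^{j-}_n=\max(y^{(j-1)-}_n,\,L),\qquad\Gamma^j_n=y^{j+}_n-y^{j-}_n .
\]
\item \emph{Subsampling.} If step $n$ is not $(j-1)$-open, let $v^j_n=v^{j-1}_n$. Otherwise, the step is \emph{kept} with probability $\mu_{j-1}/\mu_j$. We let $v^j_n=\mu_j$ if it is kept and $v^j_n=0$ if not. A step kept here is \emph{$j$-open} if $y^{j-}_n<r_n\le y^{j+}_n$.
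\item \emph{Stopping.} The time $\sigma_j$ is the first $(j-1)$-date $n$ at which one of the following holds: there have been $V_j/\mu_j$ steps that are $j$-open (\emph{exhaustion}); $b^j_n>(1+h_j)b^{j-1}_n$ (\emph{overflow}); $a^j_n\ge\Theta$; or $n=\sigma_{j-1}$.
\item \emph{Dates.} A $(j-1)$-date $n\le\sigma_j$ is a \emph{$j$-date} if $n\in\{0,\sigma_j\}$, if it is $j$-open, or if $a^j$ has grown by a factor of at least $1+1/k_j$ since the previous $j$-date.
\end{enumerate}
Thresholds are defined at every step for the sake of the analysis. The algorithm computes those of stage $j$ only at $(j-1)$-dates.

Let $\cF_n$ contain all the randomness up to step $n$, and write $\E_n=\E[\,\cdot\mid\cF_n]$. Let $\cG_n$ be generated by $\cF_{n-1}$, $X_n$ and the thresholds of step $n$. All statements are conditional on $\cF_0$. The construction has the following properties for $j\ge1$ and $n\le\sigma_j$, where $Y=Y(\cdot,X_n)$.
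\begin{enumerate}[label=(F\arabic*)]
\item The ratio of two stage-$j$ trajectories changes only at $j$-open steps. The ratios $a^j/a^{j-1}\ge1$ and $b^j/b^{j-1}$ change only at $(j-1)$-open steps. So $I^j_n$, even when enlarged by factors $e^{\pm9h_j}$, lies in $I^{j-1}_n$.
\item By induction on $j$, every $\theta\in I^j_n$ satisfies $y^{j-}_n\le\max(\uy,Y(\theta))$ and $y^{j+}_n\ge Y(\theta)+\delta_j$. Hence $\osc I^j_n+\delta_j/2\le\Gamma^j_n\le\Gamma^{j-1}_n$. In the other direction, Lemma~\ref{lem:slope} gives
\[
y^{j+}_n\le Y(a^j_{n-1}e^{-s_j-5h_j})+5\delta_j,\qquad y^{j-}_n\ge Y(b^j_{n-1}e^{s_j+5h_j})-4\delta_j .
\]
\item We have $\E[v^j_n\mid\cG_n,r_n]=\mu_0$. With $\nu^j_n=\nu(y^{j-}_n,y^{j+}_n]$, step $n$ is $j$-open with probability $\nu^j_n/(\lambda\mu_j)$ given $\cG_n$. Hence $\E\sum_{n\le\sigma_j}\nu^j_n/\lambda\le V_j$.
\item If $Y(\theta)<\uy$ for some $\theta\in I^j_n$, then $y^{j-}_n=\uy$ and $y^{j+}_n\ge2\uy$. In that case $B(Y(\theta),\uy)\le g(\uy)\lesssim\uy\,\nu^j_n$.
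\item Between consecutive $j$-dates, $\log a^j$ grows by at most $\sum_{i\le j}(1/k_i+\mu_i)\le\frac1{10}$, by induction on $j$. So $a^j\le2\Theta$, and there are at most $M_j=3V_j/\mu_j$ dates of stage $j$.
\end{enumerate}

\paragraph{The final problem.}
A \emph{policy} is an adapted stage-$J$ trajectory with $\theta_0=1$. It ends at time $\varsigma$, which is the first $J$-date with $\theta_n\ge\Theta$, or $\sigma_J$ if there is none. By (F5), $\theta_n\le2\Theta$ throughout.

At its final position $\theta$ and state $X_\varsigma$, the policy receives a payoff $T$. Put $H=160\Theta kh$ and $\eta'=\eta/(160\Theta)$. Then $T$ is the largest of the following numbers that is available.
\begin{enumerate}[label=(\alph*)]
\item An $(h_J,\eta_J)$-estimate minus $\eta_J$.
\item If $\theta\ge\Theta$: an $(h_J,\eta/16)$-estimate minus $\eta/16$.
\item If $h\le1/(8K)$: an $(H,\eta')$-estimate minus $\eta'+\Theta H(U-L)$. Here $U$ is an upper slope at $\theta e^{-2H}$ and $L$ is a lower slope at $\theta e^{2H}$, both from $(H,\eta')$-estimates.
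\end{enumerate}
The number in (c) is at most $W(\theta)$, because $\oW_H-W\le\Theta H(U-L)$. Call the final position \emph{flat} if $h\le1/(8K)$ and $\osc[\theta e^{-7H},\theta e^{7H}]\le\eta/(16\Theta H)$. Lemma~\ref{lem:slope} gives
\begin{equation}\label{eq:T}
W-2\eta_J\le T\le\oW_{h_J}\ \text{ always},\qquad T\ge W-\eta/8\ \text{ if $\theta\ge\Theta$ or the position is flat}.
\end{equation}
Let $\cV$ be the supremum over policies of the expected total reward plus payoff. We show that $\cV$ is an $(h,\eta/2)$-estimate, and then that it can be computed cheaply.

\subsection{Bounding the Gap Between the Thresholds}

We use two ways of smoothing in $\theta$. Fix a smooth even probability density $\chi$ supported on $1\le|z|\le2$. For $\rho\le\frac14$, define
\[
W^\rho(\theta)=\int W(\theta(1+\rho z))\chi(z)\,dz,\qquad\Phi(\theta)=\int Y(\theta e^z)\psi(z)\,dz .
\]
Here $\psi$ is a fixed smooth probability density, rescaled and translated to an interval of length $\rho$. Note that $\oW_\rho\le W^\rho\le\oW_{2\rho}$.

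For each $F\in\{W,W^\rho,\Phi\}$, identity \eqref{eq:W} supplies a $\cG_n$-measurable variable $\tilde F_n$ with $\E_{n-1}\tilde F_n=F(\theta_{n-1},X_{n-1})$. We call $\E[F(\theta_n,X_n)\mid\cG_n]-\tilde F_n$ the \emph{drift} of $F$. Subtracting the accumulated drift from $F(\theta_n,X_n)$ leaves a martingale. The drift of the accumulated reward is the $\cG_n$-conditional mean of the reward of step $n$. The next lemma is proved in Appendix~\ref{app:drift}.

\begin{lemma}[One step]\label{lem:drift}
Suppose that a stage-$j$ trajectory, $j\ge1$, is at $\theta=\theta_{n-1}$ and accepts exactly when $r_n\le y$, where $y\in[y^{j-}_n,y^{j+}_n]$ is $\cG_n$-measurable. Let $\mathcal E$ be $\E[(v^j_n)^2\mid\cG_n]$ times the oscillation of $Y(\cdot,X_n)$ on an interval in $[\frac12,\infty)$ that contains the smoothing window before and after the move.
\begin{enumerate}[label=(\alph*)]
\item The drift of $W$ plus accumulated reward is at least $-\theta B(Y(\theta),y)/\lambda$.
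\item The drift of $W^\rho$ plus accumulated reward is
\[
-\frac\theta\lambda\int(1+\rho z)\,B\big(Y(\theta(1+\rho z)),y\big)\chi(z)\,dz+O(\theta\mathcal E/\rho).
\]
For an arbitrary rule of acceptance, it is at most $O(\theta\mathcal E/\rho)$.
\item We have $|\tilde\Phi_n-\Phi(\theta,X_n)|\lesssim1/(\lambda\rho)$, and the drift of $\Phi$ is
\[
\frac1\lambda\Big(-\int\psi(z)\,\beta(Y(\theta e^z))\,dz+\int\psi(z)\,d_zB(Y(\theta e^z),y)\Big)+O(\mathcal E/\rho^2).
\]
\end{enumerate}
\end{lemma}

If the windows lie in the intervals $I^{j-1}_l$, then by (F1) and (F2) the $\E_n$-expected sum of $\mathcal E$ over the steps $l>n$ is at most
\[
\cN^j_n=\sum_{i=1}^j\mu_i\mu_{i-1}\,\E_n\sum_{l>n,\ l\text{ is }(i-1)\text{-open}}\Gamma^{i-1}_l .
\]

\begin{lemma}[Small gaps]\label{lem:gap}
There is a constant $c\ge1$, independent of $c_1$, such that the following holds when $c_1$ is large. For $j\ge1$ and every stopping time $\tau\le\sigma_j$, we have $\cN^j_0\le k_j^{-c_1/2}h^2\delta$ and
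\begin{equation}\label{eq:gap}
\E\,\Gamma^j_\tau\lesssim\delta_j+\frac{\delta_j^2}{h_j}\,\E\sum_{n\le\tau}\frac{\kappa(y^{j+}_n)}\lambda .
\end{equation}
Moreover, $\E\,\Gamma^j_\tau\le k_j^c\delta$ for all $j\ge0$.
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ holds because $\delta\ge1/k_0$. Let $j\ge1$. The bounds for the earlier stages give $\cN^j_0\le\sum_{i\le j}\mu_iV_{i-1}k_{i-1}^c\delta$, which proves the first claim.

Let $\Phi^+$ be the average $\Phi$ along $a^j$, with $\psi$ supported on $[-s_j-7h_j,-s_j-6h_j]$. Let $\Phi^-$ be the average along $b^j$, with $\psi$ supported on $[s_j+6h_j,s_j+7h_j]$. These windows lie in $I^{j-1}_n$. Write $y^\pm=y^{j\pm}_n$. By (F2), both before and after the move, $Y\ge y^+-5\delta_j$ on the first window and $Y\le y^-+4\delta_j$ on the second. In particular, $\Gamma^j_n\le\Phi^+_n-\Phi^-_n+9\delta_j$.

The function $z\mapsto B(Y(\theta e^z),y)$ decreases while $Y>y$ and increases afterwards. Its total increase on the first window, with $y=y^+$, is therefore at most $B(\max(y^+-5\delta_j,0),y^+)\lesssim\delta_j^2\kappa(y^+)$. Its total decrease on the second window, with $y=y^-$, is at most $B(y^-+4\delta_j,y^-)\lesssim\delta_j^2\kappa(y^-)$. Also, $\int\psi\beta$ is nonnegative and is larger on the first window than on the second. Up to the terms in $\mathcal E$, Lemma~\ref{lem:drift}(c) gives
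\[
\text{drift of }\Phi^+\lesssim\frac{\delta_j^2\kappa(y^+)}{\lambda h_j},\qquad\text{drift of }(\Phi^+-\Phi^-)\lesssim\frac{\delta_j^2\kappa(y^-)}{\lambda h_j}.
\]

The second bound is poor near the free boundary, where $y^-$ is small. We therefore use the concave function
\[
G(p,p')=\min\{p,\ 2(p-p')+16\delta_j\},
\]
which is at least $p-p'$ when $p\ge p'\ge0$. For large $c_1$, each $\tilde\Phi^\pm_n$ is within $\delta_j$ of the corresponding average before the move. So if the second branch attains the minimum at $(\tilde\Phi^+_n,\tilde\Phi^-_n)$, then $y^-\ge y^+/2$ and $\kappa(y^-)\lesssim\kappa(y^+)$. Bounding $G$ by the branch that is active at this point, we obtain
\[
\E[G(\Phi^+_n,\Phi^-_n)\mid\cG_n]\le G(\tilde\Phi^+_n,\tilde\Phi^-_n)+O\Big(\frac{\delta_j^2\kappa(y^+)}{\lambda h_j}+\frac{\mathcal E}{h_j^2}\Big).
\]
By Jensen's inequality, $\E_{n-1}G(\tilde\Phi^+_n,\tilde\Phi^-_n)\le G(\Phi^+_{n-1},\Phi^-_{n-1})$. The initial value of $G$ is $O(\delta_j)$ by \eqref{eq:root}, and $\cN^j_0/h_j^2\le\delta$. Summing up to $\tau$ proves \eqref{eq:gap}.

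Finally, $\delta_j\kappa(y^+)\le2\nu^j_n$ by (F2). So (F3) and \eqref{eq:gap} give $\E\,\Gamma^j_\tau\lesssim\delta_j(1+V_j/h_j)$. This is at most $k_j^c\delta$ for a constant $c$ that does not depend on $j$ or $c_1$.
\end{proof}

\subsection{The Value of the Final Problem}

\begin{lemma}\label{lem:value}
The constants can be chosen so that $W(1,x)-\eta/2\le\cV\le\oW_h(1,x)+\eta/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:T}, $T\le W^{h_J}$. Lemma~\ref{lem:drift}(b) then gives $\cV\le W^{h_J}(1,x)+O(\cN^J_0/h_J)$, which proves the upper bound. For the lower bound we construct a policy. Below, an event is \emph{rare} if its probability is at most $k^{-3}$, or at most $k_j^{-3}$ if it is indexed by a stage $j$.

\emph{Step 1: a reference trajectory.} Define a trajectory without sampling noise by
\[
\theta^*_0=1,\qquad y^*_n=\max\big(\uy,Y(\theta^*_{n-1},X_n)\big),\qquad\theta^*_n=\theta^*_{n-1}\big(1+\beta'(y^*_n)/\lambda\big),
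\]
with rewards $(u_0(X_n)-\theta^*_{n-1}g(y^*_n))/\lambda$. Its moves and rewards are the conditional means of those in Lemma~\ref{lem:drift}. That lemma therefore holds for it, with $\mathcal E\le\mu_0^2\Gamma^0$.

Let $\rho_0\le h_J$. Our policy accepts when $r_n\le y^*_n$, up to the first time $\zeta$ at which $|\log(\theta_n/\theta^*_n)|>\rho_0/2$. After $\zeta$ it accepts when $r_n\le\max(\uy,Y(\theta_{n-1},X_n))$. Put $\xi=\min(\zeta,\varsigma)$. For $n\le\xi$ we have $\theta^*_{n-1}\in I^J_n$. So (F2) shows that the policy is admissible, and that $y^{j-}_n\le y^*_n\le y^{j+}_n-\delta$ for all $j$ and $n\le\xi$.

Up to time $\xi$, the ratio $\theta/\theta^*$ is a martingale with variance $\lesssim\sum_i\mu_iV_{i-1}$. By Kolmogorov's inequality, $\{\zeta\le\varsigma\}$ is rare when $c_1$ is large.

For $\rho_0\le\rho\le\frac14$, let $\Psi^\rho_n=(W^\rho-W)(\theta^*_n,X_n)\ge0$. Subtracting part (a) of Lemma~\ref{lem:drift} from part (b) gives, for $n\le\xi$,
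\begin{equation}\label{eq:diss}
\text{drift of }\Psi^\rho\le-\frac{\theta^*_{n-1}}{2\lambda}\int B\big(Y(\theta^*_{n-1}(1+\rho z)),y^*_n\big)\chi(z)\,dz+\mathrm{err}_n .
\end{equation}
Here $\mathrm{err}_n\ge0$ accounts for the floor and the Taylor remainder. By (F3) and (F4),
\[
\E\sum_{n\le\xi}\mathrm{err}_n\lesssim\mathrm{Err}:=\uy V_J+\mu_0V_0\Gamma^0/\rho_0 .
\]
We have $\uy V_J\lesssim k^{c_0}(\uy/\delta)^{1/m}\eta$. So the choices of $\uy/\delta$ and $c_1$ make $\mathrm{Err}/\eta$ as small as we wish.

\emph{Step 2: the policy loses little.} For $n\le\xi$, the point $\theta_{n-1}$ lies between the two halves of the window in \eqref{eq:diss} with $\rho=\rho_0$. Since $B(Y(\cdot),y)$ first decreases and then increases, $B(Y(\theta_{n-1}),y^*_n)$ is at most twice the integral in \eqref{eq:diss}. The expected total loss in Lemma~\ref{lem:drift}(a) up to $\xi$ is thus $\lesssim\Psi^{\rho_0}_0+\mathrm{Err}$. By \eqref{eq:root}, $\Psi^{\rho_0}_0\lesssim\rho_0\delta_J$. After $\zeta$, only the floor causes a loss, and its expected total is $\lesssim\uy V_J$. For small $\rho_0/h$ we conclude that
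\begin{equation}\label{eq:loss}
\E[\text{total reward}+W(\theta_\varsigma,X_\varsigma)]\ge W(1,x)-\eta/4 .
\end{equation}

\emph{Step 3: the value function flattens along $\theta^*$.} Let $\gamma\le\delta$, and set $\pi_n=\gamma\kappa(y^*_n+\gamma)/\lambda$. Then $\pi_n\le\beta'(y^*_n)/\lambda\le\mu_0$. The integral formula for $B$ gives $B(Y,y^*_n)/\lambda\ge\pi_n(|Y-y^*_n|-\gamma)$.

Suppose first that $h\le1/(8K)$. We let the window grow according to $\rho_n=\rho_{n-1}+\pi_n/8$, and put
\[
\Delta_n=\int\big|Y(\theta^*_{n-1}(1+\rho_{n-1}z),X_n)-y^*_n\big|\,\chi(z)\,dz .
\]
Since $\chi$ is even, $\partial_\rho W^\rho\le2\theta^*_{n-1}\Delta_n$ at $(\rho_{n-1},\theta^*_{n-1},X_n)$. The second derivatives of $W^\rho$ in $(\rho,\theta)$ are $O(\Gamma^0/\rho_0)$, so the growth only multiplies $\mathrm{err}_n$ by a constant. Hence
\[
\text{drift of }\Psi^{\rho_n}_n\le2\theta^*_{n-1}(\rho_n-\rho_{n-1})(2\gamma-\Delta_n)+O(\mathrm{err}_n).
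\]
Let $\tau$ be the first $n$ at which either $\rho_n\ge Kh$, or both $\rho_{n-1}\ge100H$ and $\Delta_n\le3\gamma$. We sum the drifts up to $\min(\tau,\xi)$, apart from the error terms. The steps with $\rho_{n-1}<100H$ and the last step contribute at most $O(\gamma H)$. Every other step contributes at most $-2\gamma(\rho_n-\rho_{n-1})$. Since $\Psi\ge0$,
\begin{equation}\label{eq:cap}
\PP(\tau\le\xi,\ \rho_\tau\ge Kh)\lesssim\frac{\eta+\gamma H}{\gamma(Kh-101H)} .
\end{equation}

On the event $S=\{\tau\le\xi,\ \rho_\tau<Kh\}$, the oscillation of $Y(\cdot,X_\tau)$ on $\theta^*_{\tau-1}[1-100H,1+100H]$ is at most $6\gamma$. Hence $\Psi^{20H}_\tau\lesssim\gamma H$ on $S$. Applying \eqref{eq:diss} from $\tau$ to $\xi$ gives $\E[\Psi^{20H}_\xi1_S]\lesssim\gamma H+\mathrm{Err}$. On the other hand,
\[
\Psi^{20H}_\xi\ge5H\osc\big(\theta^*_\xi[1-10H,1+10H]\big).
\]
If $\varsigma<\zeta$, this interval contains $[\theta_\varsigma e^{-7H},\theta_\varsigma e^{7H}]$. By Markov's inequality,
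\begin{equation}\label{eq:notflat}
\PP(S,\ \varsigma<\zeta,\ \text{the final position is not flat})\lesssim(\gamma H+\mathrm{Err})/\eta .
\end{equation}
Choose $\gamma/\delta$ so that the event in \eqref{eq:notflat} is rare. Then choose $K\ge200H/h$ so that the event in \eqref{eq:cap} is rare.

If instead $h>1/(8K)$, put $\tau=\infty$. Then $\sum_{n\le\xi}\pi_n\le2\log\theta^*_\xi\lesssim1$. In both cases,
\begin{equation}\label{eq:clock}
\sum_{n\le\min(\tau,\xi)}\pi_n\lesssim Kh .
\end{equation}

\emph{Step 4: the stages last long enough.} The quantity $\log(b^j/b^{j-1})$ is at most the sum of $\log(1+v^j_n)-\log(1+\mu_{j-1})$ over the $(j-1)$-open steps. These terms have nonpositive conditional means and total variance at most $\mu_jV_{j-1}$. So overflow at stage $j$ is rare when $c_1$ is large.

For $n\le\xi$ we have $\kappa(y^{j+}_n)/\lambda\le\pi_n/\gamma$. Apply \eqref{eq:gap} and \eqref{eq:clock}, stopping also when the gap first exceeds $\ell_j\delta$. This yields $\ell_j=\poly(k_j)$, independent of $c_0$ and $\uy$, such that the event $\{\max_{n\le\min(\tau,\xi)}\Gamma^j_n>\ell_j\delta\}$ is rare. When $n\le\xi$ and $\Gamma^j_n\le\ell_j\delta$, we claim that
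\[
\nu^j_n/\lambda\le\poly(k_j)\,(\delta/\uy)^{1-1/m}\,\pi_n .
\]
Indeed, if $y^*_n\ge2\ell_j\delta$, then $\nu^j_n\le\ell_j\delta\,\kappa(y^*_n/2)$. Otherwise $\nu^j_n\le\beta'(\uy)$ and $\lambda\pi_n\ge\gamma\kappa(3\ell_j\delta)$. The second case also covers $j=0$, with $\nu^0_n=\beta'(\uy)$.

By (F3) and \eqref{eq:clock}, the expected volume of the $j$-open steps $n\le\min(\tau,\xi)$ with $\Gamma^j_n\le\ell_j\delta$ is at most $\poly(k_j)(\delta/\uy)^{1-1/m}h$. For large $c_0$, it is rare that this volume reaches $V_j$.

\emph{Step 5: conclusion.} The rare events have total probability at most $9k^{-3}\le1/(16k^2)$. Suppose that none occurs and that $\theta_\varsigma<\Theta$. Since $\theta\ge a^j$ for all $j$, the policy ended because some stage was exhausted. By Step 4 this happened after $\tau$, and by Step 3 the final position is flat. Thus \eqref{eq:T} gives $\E[W(\theta_\varsigma,X_\varsigma)-T]\le\eta/8+2\eta_J/(16k^2)=\eta/4$. Together with \eqref{eq:loss}, this proves the lower bound.
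\end{proof}

\subsection{Computing the Value}

The final problem has a constant number of dates. Its rewards, however, fluctuate on a scale much larger than $\eta$, and its gaps are small only in expectation. We remove the first difficulty by subtracting affine functions, and the second by a change of measure.

\paragraph{Affine approximations.}
Let $A^0_n=0$. At a $j$-date $n$ with $j\ge1$, take an $(h_j,\eta_j)$-estimate $\hat W$ at $(a^j_n,X_n)$, and put $A^j_n(\theta)=\hat W-y^{j+}_n(\theta-a^j_n)$. Since $b^j/a^j\le e^{V_j}$, (F2) gives
\begin{equation}\label{eq:A}
|A^j_n(\theta)-W(\theta,X_n)|\lesssim V_j\Gamma^j_n\qquad\text{for }\theta\in I^j_n,\ \theta\le3\Theta .
\end{equation}
For consecutive $j$-dates $n<n'$ and $z>0$, define
\[
D^j_n(z)=\E_n\big[\text{reward of the trajectory $za^j$ on }(n,n']+A^j_{n'}(za^j_{n'})\big]-A^j_n(za^j_n).
\]
This is an affine function of $z$. We measure such functions by $\|f\|=|f(1)|/h+|f'|$.

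Let $\theta$ be a stage-$j$ trajectory, let $i\in\{j-1,j\}$, and let $n\le n'$ be stopping times that are $j$-dates. Then
\begin{equation}\label{eq:tele}
\E_n\big[\text{reward on }(n,n']+A^i_{n'}(\theta_{n'})\big]-A^i_n(\theta_n)=\E_n\Big[\sum_{n\le l<n'}D^i_l(\theta_l/a^i_l)+\sum_{n<l\le n'}S^i_l\Big].
\end{equation}
The first sum is over $i$-dates, the second is over $i$-open steps, and
\[
S^i_l=r_l(\theta_l-\theta_{l-1})+A^i_l(\theta_l)-A^i_l(\theta_{l-1}),\qquad|S^i_l|\le\theta_{l-1}\mu_j\Gamma^i_l .
\]
To verify \eqref{eq:tele}, note that $\theta$ behaves as a multiple of $a^i$ except at $i$-open steps. At such a step, its reward exceeds that of the multiple of $a^i$ by $r_l(\theta_l-\theta_{l-1})+\theta_{l-1}r_l(\mu_i-v^j_l)$. The last term has conditional mean zero, and the remaining terms telescope.

\paragraph{Changes of measure.}
We define positive martingales $Z^j$, and let $Q_j$ be the law with density process $Z^j/Z^j_0$. At each $j$-date the algorithm attaches labels $\hat Z^j_n$ and, before $\sigma_j$, $\hat D^j_n$. These will satisfy
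\begin{equation}\label{eq:labels}
|\hat Z^j_n/Z^j_n-1|\le k_j^{-c_2},\qquad\|\hat D^j_n-D^j_n\|\le k_j^{-c_2}Z^j_n .
\end{equation}
Put $Z^0=\hat Z^0=\Gamma^0$. With $c$ as in Lemma~\ref{lem:gap}, define
\[
\omega_j=k_j^{-2c}+\frac1{M_j}\sum_{j\text{-dates }l}\frac{\Gamma^j_l}{\hat Z^{j-1}_l},\qquad Z^j_n=Z^{j-1}_n\,\E^{Q_{j-1}}_n[\omega_j].
\]
For adapted terms $f_l$, we have
\begin{equation}\label{eq:bayes}
\E_n\sum_{l\ge n}f_l=Z^j_n\,\E_n^{Q_j}\sum_{l\ge n}f_l/Z^j_l .
\end{equation}
This identity, Lemma~\ref{lem:gap} and induction on $j$ give
\begin{equation}\label{eq:Z}
\E_n\sum_{j\text{-dates }l\ge n}\Gamma^j_l\le2M_jZ^j_n,\qquad Z^{j-1}_n\le k_j^{2c}Z^j_n,\qquad Z^j_0\le3k_j^c\delta .
\end{equation}
At a $j$-date we have $\Gamma^j_l\le\Gamma^{j-1}_l\le2M_{j-1}Z^{j-1}_l$. So both $\omega_j$ and $1/\omega_j$ are at most $\poly(k_j)$.

\begin{lemma}\label{lem:D}
At every $j$-date $n<\sigma_j$, we have $\|D^j_n\|\le\poly(k_j)Z^j_n$.
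\end{lemma}
\begin{proof}
For $j=0$ this is immediate, since $1/h\le k_0$. Let $j\ge1$. By \eqref{eq:Z}, $Z^{i-1}_n\le k_i^{4c}Z^j_n$ for $i\le j$. Hence, for large $c_1$,
\[
\cN^j_n\lesssim\sum_{i\le j}\mu_iV_{i-1}k_i^{4c}Z^j_n\le h^2Z^j_n .
\]
Let $z\in[1,1+h_j]$. By \eqref{eq:A}, (F2) and \eqref{eq:Z}, replacing $A^j$ by $W$ or by $W^{h_j}$ changes $D^j_n(z)$ by at most $\poly(k_j)hZ^j_n$.

With $W^{h_j}$, Lemma~\ref{lem:drift}(b) gives the upper bound $O(\cN^j_n/h_j)$. With $W$, we use Lemma~\ref{lem:drift}(a). For $\theta\in I^j_l$, (F2) and (F4) give $B(Y(\theta),y^{j+}_l)\lesssim\Gamma^j_l\nu^j_l$. By (F3) and \eqref{eq:Z}, this yields the lower bound $-O(V_jZ^j_n)$. So the affine function $D^j_n$ is bounded by $\poly(k_j)hZ^j_n$ on an interval of length $h/k_j$, which proves the claim.
\end{proof}

The \emph{$j$-record} consists of the $(j-1)$-record together with the states, prices, positions, thresholds, functions $A^j$ and labels of stage $j$ at its dates. Given the $j$-record up to a $j$-date $n$, its continuation is independent of the rest of $\cF_n$. The next lemma omits the logarithmic factors needed to raise success probabilities.

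\begin{lemma}[Sampling]\label{lem:sample}
Let $c_2$ be large and $j\ge1$. From any $j$-date, a continuation of the $j$-record under $Q_j$, with labels satisfying \eqref{eq:labels}, can be sampled using $\poly(k_j)$ continuations under $Q_{j-1}$ and $\poly(k_j)$ calls for $(h_j,\eta_j)$-estimates. A continuation under $Q_0$ costs $\poly(k_0)$ queries.
\end{lemma}
\begin{proof}
For $j=0$, we simulate the chain and estimate $D^0_n$ by averaging. This is the only place where the coins for $u_0$ are used.

Let $j\ge1$. Given a continuation under $Q_{j-1}$, we run stage $j$ along its dates, of which there are at most $M_{j-1}$. This produces the stage-$j$ data without labels. They have the correct law under $Q_{j-1}$, because the density $Z^{j-1}$ does not involve the randomness of stage $j$. Rejection sampling with weight $\omega_j$ turns $\poly(k_j)$ such samples into one from $Q_j$.

It remains to attach the labels at each $j$-date $n$. We use fresh continuations from $n$ under $Q_{j-1}$. Averaging $\omega_j$ over them and multiplying by $\hat Z^{j-1}_n$ gives $\hat Z^j_n$.

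For $\hat D^j_n$, apply \eqref{eq:tele} with $i=j-1$ and $\theta=za^j$. This writes $D^j_n(z)$ as the conditional expectation of a sum of $\poly(k_j)$ adapted terms, of the forms
\[
D^{j-1}_l(za^j_l/a^{j-1}_l),\qquad S^{j-1}_l,\qquad\pm(A^j_l-A^{j-1}_l)(za^j_l).
\]
Each term is affine in $z$ and has norm at most $\poly(k_j)Z^{j-1}_l$. For the first form, use Lemma~\ref{lem:D} and $a^j_l/a^{j-1}_l-1\lesssim V_{j-1}$. For the second, use the bound after \eqref{eq:tele}. For the third, use \eqref{eq:A} on $z\in[1,1+h_j]$; when $j=1$ the bound is trivial. By \eqref{eq:bayes} and Hoeffding's inequality, $\poly(k_j)$ samples estimate $D^j_n$ to within $\frac12k_j^{-c_2}Z^j_n$.

These averages use the labels of stage $j-1$ in place of the exact quantities. Relative to $Z^j_n$, this adds an error of $\poly(k_j)k_{j-1}^{-c_2}=\poly(k_j)k_j^{-2c_2}$, where the polynomial does not depend on $c_2$. So \eqref{eq:labels} holds for large $c_2$.
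\end{proof}

\begin{lemma}\label{lem:solve}
With probability at least $0.9$, the value $\cV$ can be computed to within $\eta/2$ from a constant number of continuations under $Q_J$ and evaluations of $T$.
\end{lemma}
\begin{proof}
By \eqref{eq:tele} with $i=J$, and by \eqref{eq:bayes},
\[
\cV=A^J_0(1)+Z^J_0\sup_{\text{policies}}\E^{Q_J}\Big[\sum_{l<\varsigma}\frac{D^J_l(\theta_l/a^J_l)}{Z^J_l}+\sum_{l\le\varsigma}\frac{S^J_l}{Z^J_l}+\frac{T-A^J_\varsigma(\theta_\varsigma)}{Z^J_\varsigma}\Big].
\]
Since $k_J=k$, the number of dates is bounded by a constant, and there are at most two choices at each date. Every term in the bracket is at most a constant times $h$ in absolute value, by Lemma~\ref{lem:D}, \eqref{eq:T}, \eqref{eq:A} and \eqref{eq:Z}. Moreover, $hZ^J_0\le3k^c\eta$.

It therefore suffices to find the supremum to within a small constant times $h$. For large $c_2$, the labels are accurate enough for this. We use backward induction, replacing each conditional expectation by an average over a constant number of continuations, as in \cite{KMN}.
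\end{proof}

\subsection{Bounding the Cost}\label{sec:cost}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:value} and~\ref{lem:solve}, the ideal algorithm returns an $(h,\eta)$-estimate with probability at least $0.9$.

In the real algorithm, we repeat each recursive call, average and rejection step of stage $j$ often enough that it fails with probability at most $k_j^{-q-1}$. For recursive calls we take medians. The initial test and the payoffs count as part of stage $J$. One continuation under $Q_j$ then needs at most $(qk_j)^{c'}$ such operations and continuations under $Q_{j-1}$, where $c'$ does not depend on $q$.

For large $q$, at most $k_j^{q/2}$ continuations under $Q_j$ are requested in total. This holds for $j=J$ by Lemma~\ref{lem:solve}. It passes from $j$ to $j-1$ because
\[
k_j^{q/2}(qk_j)^{c'}\le k_j^q=k_{j-1}^{q/2}.
\]
So stage $j$ makes at most $k_j^q$ recursive calls, averages and rejection steps. The real and ideal algorithms differ with probability at most $\sum_j1/k_j\le2/k$.

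Let $p=h\eta/t$ for the current call. Every recursive call is made at a position $\theta\ge\frac12$, that is, at a time at most $2^{m-1}$. We have $h_j\eta_j=k_jh\eta$ and $H\eta'=kh\eta$. A call of type (b) in the payoff is made at a time at most $1/(16k^2)$. Hence every call of stage $j$ has parameter at least $p\sqrt{k_j}$.

Calls with parameter at least $1$ are trivial, so the recursion has depth $O(\log(1/p))$. The work outside nontrivial recursive calls is $\poly(k_0)\le p^{-c''}$ for a constant $c''$. By induction on the depth, the total cost is at most
\[
p^{-c''}+\sum_{j=1}^Jk_j^q\,\big(p\sqrt{k_j}\big)^{-C}\le p^{-C}
\]
once $C\ge\max(2q+2,\ c''+1)$.

Finally, in the original units $\eta$ decreases by at most a constant factor at each level of the recursion. A nontrivial call is made at a time larger than its own $\eta$, so all such times are at least $p^{O(1)}t$. Since each normalized rate $\lambda$ is at most $p^{-O(1)}$, all actual rates are at most $p^{-O(1)}/t$.
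\end{proof}

\section{Applications to Learning Operators}

The network of Theorem~\ref{thm:net} consists of copies of $F_0$ and $F_\Omega$ and a controller that decides where to evaluate them. The controller depends on $u_0$ only through the choice of its frozen random numbers and the slopes of its threshold gates.

Now let the initial datum be drawn from any distribution over the weights of a fixed architecture with values in $[0,1]$. In the last step of Appendix~\ref{app:net}, we can average over these weights as well as over $x$. This gives a single controller, of the same size, whose mean squared error over the family is at most $\epsilon^2$. So the nonlinear solution operator $u_0\mapsto u(t,\cdot)$ is approximated by one polynomial-size architecture, into which the weights of $u_0$ are inserted as tied copies.

\section{Conclusion and Future Work}

For the porous medium equation, small networks for the data give polynomial-size networks for the solution, despite the degenerate nonlinear diffusion and the free boundary. The proof replaces iteration in time by recursion on accuracy, and uses convexity in the variable $t^{-1/(m-1)}$ in place of smoothness.

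The best exponent of $1/\epsilon$ remains open, as does its behavior when $m\to\infty$. Our argument does not cover sign-changing solutions or the two-phase Stefan problem, for which this convexity fails. We do not know whether a polynomial bound holds in those cases.

\appendix

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

By (F3) and the choice of $\lambda$, the $\cG_n$-conditional mean of the relative move is $\beta'(y)/\lambda$, and that of the reward is $(u_0-\theta g(y))/\lambda$. The cap on prices plays no role, since it exceeds $y$ and $Y$. All functions below are evaluated at $X_n$.

(a) Take $\tilde W_n=W(\theta)+(u_0-\theta\beta(Y(\theta)))/\lambda$. Convexity gives $W(\theta(1+v))\ge W(\theta)-v\theta Y(\theta)$. Taking conditional means and using the definition of $B$ proves the claim.

(b) Write $Y_z=Y(\theta(1+\rho z))$. Averaging \eqref{eq:W} gives
\[
\tilde W^\rho_n=W^\rho(\theta)+\frac1\lambda\Big(u_0-\theta\int(1+\rho z)\beta(Y_z)\chi\,dz\Big).
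\]
Taylor's formula gives
\[
W^\rho(\theta(1+v))=W^\rho(\theta)-v\theta\int(1+\rho z)Y_z\chi\,dz+O(v^2\theta\osc/\rho).
\]
To bound the second derivative here, subtract a constant from $Y$ and move one derivative onto $\chi$. Since $\int(1+\rho z)\chi\,dz=1$, the formula for the drift follows.

Under an arbitrary rule, the payment and the first-order decrease of $W^\rho$ add up to at least $v\theta\int(1+\rho z)\min(Y_z,r_n)\chi\,dz$. The bound then follows from $g(\uy)+\int_{\uy}^\infty\min(Y_z,r)\,\nu(dr)\ge\beta(Y_z)$.

(c) Integration by parts gives $\Phi(\theta)=\theta^{-1}\int(e^{-z}\psi)'\,W(\theta e^z)\,dz$. By \eqref{eq:W}, we may therefore take
\[
\tilde\Phi_n=\Phi(\theta)+\frac1\lambda\int(\psi-\psi')\,\beta(Y(\theta e^z))\,dz .
\]
Also $\Phi(\theta(1+v))=\Phi(\theta)-v\int\psi'\,Y(\theta e^z)\,dz+O(v^2\osc/\rho^2)$. Up to the remainder, $\lambda$ times the drift is thus
\[
-\int\psi\,\beta(Y)\,dz+\int\psi'\,\big(\beta(Y)-\beta'(y)Y\big)\,dz=-\int\psi\,\beta(Y)\,dz-\int\psi'\,B(Y,y)\,dz .
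\]
Another integration by parts finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

Run the algorithm of Theorem~\ref{thm:alg} with accuracy a small multiple of $\epsilon^2$, and clip its output to $[0,1]$. By Remark~\ref{rem:L1}, $\E|\hat u-u(t,x)|^2\le\epsilon^2/2$ for $x$ uniform in $\Omega$. Let $R=\epsilon^{-O(1)}$ bound the cost and $t$ times the rates. It suffices to simulate each operation with failure probability $O(\iota)$, where $\iota$ is a small multiple of $\epsilon^2/R$.

\paragraph{The controller is a Boolean circuit.}
In each normalized call, round $h$ and $\eta$ down to powers of two and take the constants rational. The margin in the choice of $k$ absorbs this rounding. The positions of the trajectories are then rationals with $\poly(R)$ bits. Every estimate can be rounded to such a rational within its tolerance, so comparisons among these numbers are exact.

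The remaining real numbers are prices, acceptance probabilities, rates and scale factors, which we compute to $\poly(R/\epsilon)$ bits. The effect on the estimates is far below their tolerances. The effect on each random comparison, and on the law of each exponential time, is at most $\iota$ in total variation. So, apart from its queries, the algorithm is a randomized Boolean circuit of size $\epsilon^{-O(1)}$. ReLU units compute Boolean gates exactly.

\paragraph{Simulating a query.}
For a query of rate $\lambda$, sample the Brownian path at $M$ equally spaced times, ending at the exponential time. Declare the path absorbed if $F_\Omega\le0$ at one of these points. The fourth-moment maximal inequality shows that, except with probability $O(d^2/(M\iota^4))$, the path moves less than $\iota/\sqrt\lambda$ within each subinterval. We take $M=\lceil d^2\iota^{-5}\rceil$.

If the path stays farther than $\epsilon_0\sqrt t$ from $\R^d\setminus\Omega$, the test is correct. Otherwise, consider the first time it comes that close. By convexity, a supporting hyperplane of $\Omega$ lies within distance $\epsilon_0\sqrt t$. If the path then passes this hyperplane by $\iota/\sqrt\lambda$ before the exponential time, it is absorbed and the test detects this.

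The remaining time is again exponential. A one-dimensional Brownian motion with generator $\partial^2$ fails to advance by $\ell$ in that time with probability $1-e^{-\ell\sqrt\lambda}\le\ell\sqrt\lambda$. So the test errs with probability $O(\iota+\epsilon_0\sqrt R)$.

The coin is obtained by comparing $F_0$ at the endpoint with a uniform random number, and is set to zero after absorption. This adds an error probability of at most $\epsilon_0$. Both errors are $O(\iota)$ when $\epsilon_0=\epsilon^C$ with $C$ large.

\paragraph{Freezing the randomness.}
For the $i$-th query, draw in advance a Brownian path run for an exponential time of rate $1$, and let $G_i$ be its endpoint. The controller computes in binary the factor $\lambda^{-1/2}$ by which this path is scaled, in units of $\sqrt t$.

Every stored state has the form $x+\sum_ie_iG_i$. Here $e_i$ is the scale factor of query $i$ if that query lies on the path to the state, and $0$ otherwise. Once the random numbers are fixed, the state is an affine function of $x$ and of bits computed by the controller. The same holds for the $M$ monitoring points. Each query therefore needs $O(M(N+d))+d\,\epsilon^{-O(1)}$ parameters.

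Replace each test $1\{y>0\}$ on a real number by the ramp $\min(1,\max(0,\Lambda y))$. The two agree unless $0<y<1/\Lambda$, and the probability of this tends to $0$ as $\Lambda\to\infty$. After a final clipping to $[0,1]$, we have a random network of size at most $d^2(N+d)\epsilon^{-C}$ whose expected mean squared error is at most $\epsilon^2$. By Fubini's theorem, some realization has mean squared error at most $\epsilon^2$. \qed

\end{document}
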